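# A Short Proof of the Viscosity Solution Theorem for Control-Constrained Cooptimization of Safety and Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autonomous system must perform its task well while remaining safe. Wang, Dhande, and Bansal address both requirements by turning the safety constraint on the state into a constraint on the control. For bounded Lipschitz dynamics and costs and a Lipschitz constraint, their main theorem states that the resulting value function is a viscosity solution of a Hamilton-Jacobi-Bellman partial differential equation (HJB-PDE), provided the maximal set of safe controls is lower hemicontinuous. In this work, we give a short and complete proof of this theorem, with infeasible initial conditions assigned the value $+\infty$. Both viscosity inequalities follow from one identity, and neither needs lower hemicontinuity. That assumption serves only to make the safe set open, which gives continuity. For a closed state space and a compact control space, under the convexity assumptions of the original work, we extend the inequalities to controls tangent to the safe set. Two examples show that the theorem fails if an arbitrary lower hemicontinuous map replaces the maximal set of safe controls.

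**Index Terms:** Optimal control, state constraints, viscosity solutions.

## I. Introduction

Safety and performance can be considered together by minimizing a cost over the trajectories that satisfy a state constraint. Dynamic programming for this problem is delicate, because a control that is harmless at one state may lead to a violation from a nearby state.

Existing approaches fall roughly into two groups. The first keeps the state constraint and encodes it as a boundary condition for the HJB-PDE, usually under controllability assumptions [2], [3], [4]. The second reformulates the problem. The authors of [5] add a state variable and compute the epigraph of the value function. Wang, Dhande, and Bansal [1] instead restrict the control to a set of safe controls, a notion from reachability-based filtering [6]. A related construction has since been used in model predictive control [7].

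The main result of [1], its Theorem 2, identifies the value function of the control-constrained problem as a viscosity solution. The only proof we know is the one in [1], which adapts [8, Sec. 10.3]. It proves one viscosity inequality by contradiction, using a signal that stays near a given control while obeying a constraint that moves with the state. Finding this signal amounts to solving a differential inclusion with a lower hemicontinuous right-hand side, and its existence is only asserted. The proofs of continuity and of the other inequality are omitted.

In this work, we show that no such signal has to be constructed. Our key observation is that the value function is infinite outside the safe set. A test function can therefore touch it from above only at an interior point of that set, where constant controls suffice. The rest is the textbook short-time expansion of the dynamic programming principle [8], [9, Ch. III]. The idea that one inequality belongs to the interior while the other holds up to the boundary is due to Soner [2].

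To summarize, the contribution of this letter is two-fold:

1. We prove the theorem of [1] under its original assumptions, including the omitted parts, using only Grönwall's inequality and the chain rule. The proof occupies Secs. III, IV-A, and IV-B.
2. We examine its scope. The hemicontinuity assumption is restrictive (Note 2), and our proof of the inequalities does not use it. Secs. IV-C and V show what remains true for other choices of the safe controls. The main proof does not depend on these two sections.

## II. Problem Formulation

We use the setting of [1]. The system is $\dot x=f(x,u)=f_1(x)+f_2(x)u$, with $x\in\mathcal X\subseteq\mathbb R^n$ and $u$ in a nonempty convex set $\mathcal U\subseteq\mathbb R^m$. The dynamics $f$ are bounded by $M$ and Lipschitz with constant $L$. The running cost $r(x,u)$ and final cost $\phi(x)$ are bounded and Lipschitz, and $r$ is convex in $u$. The constraint function $l(x)$ is Lipschitz. Convexity and the control-affine structure will be used only in Sec. IV-C.

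We write $z=(x,t)$ for a point of $\mathcal Z=\mathcal X\times[0,T]$, and open sets and neighborhoods of such points are relative to $\mathcal Z$. A control signal $\mathbf u$ is a measurable $\mathcal U$-valued function of time. It generates from $z$ a trajectory $\xi_z^{\mathbf u}:[t,T]\to\mathcal X$, which takes values in $\mathcal X$ as in [1]. We call $\zeta_z^{\mathbf u}(\tau)=(\xi_z^{\mathbf u}(\tau),\tau)$ its *path*. The infimum of the empty set is $+\infty$.

**Problem 1** (State-Constrained Optimal Control Problem). Minimize

$$
J(z,\mathbf u)=\int_t^T r(\xi_z^{\mathbf u}(\tau),\mathbf u(\tau))\,d\tau+\phi(\xi_z^{\mathbf u}(T))
$$

subject to $l(\xi_z^{\mathbf u}(\tau))\ge0$ for all $\tau\in[t,T]$.

## III. Background: Hamilton-Jacobi Reachability Analysis

In this section, we recall the safety value function $V_s$ and the safe set $\mathcal S$:

$$
V_s(z)=\sup_{\mathbf u}\min_{\tau\in[t,T]}l(\xi_z^{\mathbf u}(\tau)),\qquad \mathcal S=\{z\in\mathcal Z: V_s(z)\ge0\}.
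$$

We also use the unconstrained value $V_0(z)=\inf_{\mathbf u}J(z,\mathbf u)$.

Both $V_s$ and $V_0$ are Lipschitz. Indeed, fix a signal on $[0,T]$ and set $\xi_z^{\mathbf u}(\tau)=x$ for $\tau<t$. Grönwall's inequality gives

$$
\sup_{\tau\in[0,T]}|\xi_z^{\mathbf u}(\tau)-\xi_{z'}^{\mathbf u}(\tau)|\le e^{LT}\bigl(|x-x'|+M|t-t'|\bigr).
$$

Hence $J(z,\mathbf u)$ and $\min_\tau l(\xi_z^{\mathbf u}(\tau))$ are Lipschitz in $z$, uniformly in $\mathbf u$, and this passes to the infimum and supremum. In particular, $\mathcal S$ is closed in $\mathcal Z$.

## IV. Method

We first identify the feasible signals of the control-constrained problem. We then prove the main theorem. Finally, we apply the same identity to controls tangent to the safe set.

### A. Control-Constrained Optimal Control Problem

**Definition 1** (Maximal Set of Safe Controls [1, Def. 1]). With $u$ also denoting the constant signal,

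$$
\mathcal U_s^*(z)=\Bigl\{u\in\mathcal U:\lim_{\epsilon\downarrow0}V_s(\zeta_z^u(t+\epsilon))\ge0\Bigr\}.
$$

At $t=T$, the limit is read as $V_s(z)$.

**Problem 2** (Control-Constrained Optimal Control Problem). Minimize $J(z,\mathbf u)$ subject to $\mathbf u(\tau)\in\mathcal U_s^*(\zeta_z^{\mathbf u}(\tau))$ for all $\tau\in[t,T]$.

We denote the value of Prob. 2 by $V(z)$. The following is Theorem 1 of [1], stated in the form we need.

**Theorem 1.** *A signal is feasible for either problem if and only if its path stays in $\mathcal S$. Hence the two problems have the same value, and $V=+\infty$ outside $\mathcal S$.*

*Proof.* Since $V_s$ is continuous, the limit in Definition 1 equals $V_s(z)$. Thus

$$
\mathcal U_s^*(z)=\mathcal U\ \text{ if } z\in\mathcal S,\qquad \mathcal U_s^*(z)=\emptyset\ \text{ otherwise}. \tag{1}
$$

This settles Prob. 2. For Prob. 1, a path in $\mathcal S$ satisfies $l\ge V_s\ge0$. Conversely, if $l\ge0$ along a trajectory, then at each point of its path the remainder of the signal shows that $V_s\ge0$. ∎

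### B. Solving the Control-Constrained Problem

The final-value problem of [1] is

$$
\partial_tV+\inf_{u\in\mathcal U_s^*(x,t)}\bigl\{\partial_xV^\top f(x,u)+r(x,u)\bigr\}=0,\qquad V(x,T)=\phi(x). \tag{2}
$$

We write $\inf$ for the $\min$ of [1] because $\mathcal U$ is not assumed compact. Given $z=(x,t)$ and a $C^1$ test function $\psi$, let

$$
g(u)=\partial_t\psi(z)+\partial_x\psi(z)^\top f(x,u)+r(x,u).
$$

We say that $V$ is a *viscosity solution* of (2) if it is continuous as a map into $(-\infty,+\infty]$, meets the final condition where it is finite, and satisfies the following for every $\psi$ and every $z$ with $t<T$ and $V(z)<\infty$:

$$
V-\psi\text{ has a local maximum at }z\ \Longrightarrow\ \inf_{\mathcal U_s^*(z)}g\ge0, \tag{3}
$$

$$
V-\psi\text{ has a local minimum at }z\ \Longrightarrow\ \inf_{\mathcal U_s^*(z)}g\le0. \tag{4}
$$

**Note 1.** For finite $V$, this is the usual definition. Outside $\mathcal S$, Prob. 2 is infeasible and (2) has no meaning. If $\mathcal U_s^*$ has nonempty values, then $\mathcal S=\mathcal Z$, and the theorem below gives (2) at every state.

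Recall that a set-valued map $K$ is *lower hemicontinuous* if $\{z:K(z)\cap O\ne\emptyset\}$ is open for every open $O\subseteq\mathbb R^m$.

**Theorem 2.** *If $\mathcal U_s^*$ is lower hemicontinuous on $\mathcal Z$, then $V$ is finite and Lipschitz on $\mathcal S$ and is a viscosity solution of (2). The implications (3) and (4) hold even without this assumption.*

*Proof.* *Continuity.* By (1), lower hemicontinuity with $O=\mathbb R^m$ says that $\mathcal S$ is open. It is also closed, and paths are connected, so no path starting in $\mathcal S$ can leave it. By Theorem 1, $V$ equals the Lipschitz function $V_0$ on $\mathcal S$ and equals $+\infty$ on the open complement. This gives continuity and the final condition. We make no further use of lower hemicontinuity.

*One identity.* Fix $z$ with $t<T$ and $V(z)<\infty$. Then $z\in\mathcal S$, so $\mathcal U_s^*(z)=\mathcal U$. Let $\mathcal A_h$ be the set of signals on $[t,t+h]$ whose paths from $z$ stay in $\mathcal S$. A feasible signal is exactly a member of $\mathcal A_h$ followed by a signal feasible from its endpoint. Therefore

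$$
V(z)=\inf_{\mathbf u\in\mathcal A_h}\Bigl\{\int_t^{t+h}r(\xi_z^{\mathbf u},\mathbf u)\,d\tau+V(\zeta_z^{\mathbf u}(t+h))\Bigr\}. \tag{5}
$$

On $[t,t+h]$, every path from $z$ stays within $(M+1)h$ of $z$. Since $\psi$ is $C^1$ and $f,r$ are bounded and Lipschitz, the chain rule gives

$$
r(\xi_z^{\mathbf u},\mathbf u)+\tfrac{d}{d\tau}\psi(\zeta_z^{\mathbf u})=g(\mathbf u)+o(1)\quad\text{a.e. on }[t,t+h]
$$

as $h\downarrow0$, uniformly in $\tau$ and $\mathbf u$. Integrating and substituting into (5), with $W=V-\psi$, we obtain

$$
\inf_{\mathbf u\in\mathcal A_h}\Bigl\{\int_t^{t+h}g(\mathbf u)\,d\tau+W(\zeta_z^{\mathbf u}(t+h))-W(z)\Bigr\}=o(h). \tag{6}
$$

*Case 1: $W$ has a local maximum at $z$.* Then $V$ is finite near $z$, so $\mathcal S$ contains a neighborhood of $z$. For small $h$, each constant $u\in\mathcal U$ thus belongs to $\mathcal A_h$, and its term in (6) is at most $hg(u)$. Dividing by $h$ and letting $h\downarrow0$ gives $g(u)\ge0$. This proves (3).

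*Case 2: $W$ has a local minimum at $z$.* For small $h$, every term in (6) is at least $h\inf_{\mathcal U}g$. Hence $\inf_{\mathcal U}g\le0$. This proves (4). ∎

**Note 2.** The first step shows how restrictive the assumption of [1] is. Under it, the constraint never binds from a safe initial condition, and if $\mathcal X$ is connected, then $\mathcal S$ is empty or all of $\mathcal Z$. This does not depend on the particular limit in Definition 1. Any lower hemicontinuous map that is nonempty exactly on $\mathcal S$ makes $\mathcal S$ open. If it also equals $\mathcal U$ in the interior of $\mathcal S$, it coincides with (1), and Theorem 2 applies to it. Our proof of (3) and (4) covers binding constraints as well.

### C. Controls Tangent to the Safe Set

When the constraint binds, it is natural to discard controls that point out of $\mathcal S$. For $t<T$, let $F(z,u)=(f(x,u),1)$ and

$$
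\mathcal T(z)=\Bigl\{u\in\mathcal U:\liminf_{h\downarrow0}h^{-1}\operatorname{dist}(z+hF(z,u),\mathcal S)=0\Bigr\}.
$$

This is the regulation map of viability theory [10]. It is empty outside $\mathcal S$, so $\mathcal T\subseteq\mathcal U_s^*$. If $V_s$ is differentiable at $z$ and $V_s(z)=0$, expanding $V_s$ at $z$ shows that

$$
\mathcal T(z)\subseteq\{u\in\mathcal U:\partial_tV_s(z)+\partial_xV_s(z)^\top f(x,u)\ge0\}. \tag{7}
$$

For differentiable $V_s$, the next result therefore applies to the map obtained from (1) by imposing the inequality in (7) where $V_s=0$.

The tools in its proof are classical. The averaging in (b) comes from viability theory [10], [11]. The construction in (c) is the extremal aiming of Krasovskii and Subbotin; see [12, Ch. 4]. Boundary Hamiltonians restricted to inward controls appear in [4].

**Proposition 1.** *Suppose in addition to Sec. II that $\mathcal X$ is closed and $\mathcal U$ is compact. Let $\mathcal T\subseteq K\subseteq\mathcal U_s^*$ on $\mathcal X\times[0,T)$, and let $z=(x,t)$ with $t<T$.*

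*(a) Replacing the constraint in Prob. 2 by $\mathbf u(\tau)\in K(\zeta_z^{\mathbf u}(\tau))$ for a.e. $\tau$ does not change the feasible signals.*

*(b) If $V(z)<\infty$, then (3) and (4) hold with $K$ in place of $\mathcal U_s^*$.*

*(c) Suppose $V(z)<\infty$ and the restriction of $\mathcal T$ to $\mathcal S\cap\{t<T\}$ is lower hemicontinuous. Then $\inf_{\mathcal T(z)}g\ge0$ whenever $V-\psi$ has a local maximum at $z$ relative to $\mathcal S$.*

*Proof.* (a) A path has derivative $F(\zeta_z^{\mathbf u},\mathbf u)$ almost everywhere. If it stays in $\mathcal S$, its control lies in $\mathcal T$ at each such time. Conversely, the new constraint puts the path in $\mathcal S$ at almost every time, and hence at every time because $\mathcal S$ is closed.

(b) Shrinking the control set preserves (3). At a local minimum, (6) provides $\mathbf u_h\in\mathcal A_h$ with $\int_t^{t+h}g(\mathbf u_h)\,d\tau\le o(h)$. Let $\bar u_h\in\mathcal U$ be the mean of $\mathbf u_h$. Since $g$ is convex and $f$ is affine in $u$,

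$$
g(\bar u_h)\le o(1),\qquad \zeta_z^{\mathbf u_h}(t+h)=z+hF(z,\bar u_h)+O(h^2).
$$

These endpoints lie in $\mathcal S$. Any cluster point $\bar u$ of $\bar u_h$ as $h\downarrow0$ thus belongs to $\mathcal T(z)\subseteq K(z)$ and satisfies $g(\bar u)\le0$.

(c) Fix $v\in\mathcal T(z)$ and $\delta>0$, and let $B=\{u\in\mathcal U:|u-v|\le\delta\}$. Choose $\rho\in(0,T-t)$ such that $\mathcal T(p)$ meets $B$ for all $p\in\mathcal S$ with $|p-z|\le\rho$. Set $h_0=\rho/(2M+2)$ and divide $[t,t+h_0]$ into steps of length $\eta$.

Starting from $z_0=z$, let $p_k$ be a point of $\mathcal S$ nearest to $z_k$. Hold a control $u_k\in\mathcal T(p_k)\cap B$ for one step to reach $z_{k+1}$. Such a control exists because $|p_k-z|\le2|z_k-z|\le\rho$. Since $p_k$ is nearest and $u_k$ is tangent, $(z_k-p_k)^\top F(p_k,u_k)\le0$. With $d_k=|z_k-p_k|$, it follows that

$$
d_{k+1}^2\le|z_{k+1}-p_k|^2=d_k^2+2\eta(z_k-p_k)^\top F(z_k,u_k)+O(\eta^2)\le(1+2L\eta)d_k^2+O(\eta^2).
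$$

As $d_0=0$, we get $\max_kd_k^2=O(\eta)$.

Along a sequence $\eta\to0$, the paths converge uniformly to a curve in $\mathcal S$, and the signals converge weakly in $L^2$ to a $B$-valued signal. Because $f$ is affine in $u$, the limit curve is the path of the limit signal. This signal belongs to $\mathcal A_h$ for all $h\le h_0$, and using it in (6) gives $\max_Bg\ge0$. Letting $\delta\downarrow0$ yields $g(v)\ge0$. ∎

## V. Case Study

For computation, [1, Def. 2] uses the lower hemicontinuous candidate

$$
\mathcal U^\gamma(z)=\begin{cases}\mathcal U,&V_s(z)>0,\\ \{u\in\mathcal U:-\gamma\le\partial_tV_s+\partial_xV_s^\top f(x,u)\le0\},&V_s(z)\le0,\end{cases}
$$

with small $\gamma\ge0$. This map differs from that of Definition 1. We show that Theorem 2 does not carry over to it, even when it is lower hemicontinuous and $V_s$ is $C^1$. In both examples $r=0$.

**Example 1** (Failure of (4)). Let $\mathcal X=\mathbb R$, $\mathcal U=[-1,1]$, $f=u$, $l=x$, $\phi=-\arctan x$, and $0\le\gamma<1$. Then $V_s=x$. The map $\mathcal U^\gamma$ equals $[-1,1]$ for $x>0$ and $[-\gamma,0]$ for $x\le0$, so it is lower hemicontinuous.

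The value under $\mathcal U^\gamma$ is at least $\psi(x,t)=-\arctan(x+T-t)$. Equality holds at $(0,t)$, using the signal that is $0$ at time $t$ and $1$ afterwards. So $\psi$ touches the value from below there, and yet

$$
\inf_{\mathcal U^\gamma(0,t)}g=\min_{u\in[-\gamma,0]}\frac{1-u}{1+(T-t)^2}>0.
$$

The cause is that $\mathcal U^\gamma$ excludes safe controls that point into $\mathcal S$.

**Example 2** (Failure of Continuity). This example uses the classical nonuniqueness for $\dot y=\sqrt{|y|}$. Let $\mathcal X=\mathbb R^2$, let $\mathcal U$ be the closed unit disc, and set $a(s)=\min\{|s|,1\}^{1/2}$. Writing $a$ for $a(x_1)$, take

$$
f=\bigl(u_1,\ u_2-\sqrt{1+a^2}\bigr),\qquad l=x_2+\int_0^{x_1}a(s)\,ds,\qquad \phi=a^2.
$$

These data satisfy the assumptions of Sec. II, because $a^2$ is bounded and Lipschitz. By the Cauchy-Schwarz inequality,

$$
\nabla l^\top f=au_1+u_2-\sqrt{1+a^2}\le0,
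$$

with equality only for $u=\kappa(x):=(a,1)/\sqrt{1+a^2}$. By Peano's theorem, the continuous feedback $\kappa$ generates a trajectory from every state, and $l$ is constant along it. Hence $V_s=l$.

The map $\mathcal U^0$ equals $\mathcal U$ where $l>0$ and $\{\kappa(x)\}$ elsewhere, so it is lower hemicontinuous. By (7) and the trajectories just found, it agrees with $\mathcal T$ on $\mathcal S$ for $t<T$. Under either map, a feasible trajectory starting where $l=0$ must follow $\kappa$.

The origin is an equilibrium of this feedback, so its value is $0$. From the state $(\epsilon,-\frac23\epsilon^{3/2})$ with $0<\epsilon<1$, where $l=0$ as well, $x_1$ increases and satisfies $\dot x_1\ge\sqrt{x_1/2}$ until it reaches $1$. The value at that state is therefore at least $\min\{1,(T-t)^2/8\}$, however small $\epsilon$ is.

Thus the value is discontinuous on $\mathcal S$ for every $t<T$. In particular, continuity cannot be added to Proposition 1, even under the assumption in (c).

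## VI. Conclusion

In this work, we proved the viscosity solution theorem of [1] from a single identity and constant controls. Lower hemicontinuity of the maximal set of safe controls enters only through the openness of the safe set. For a closed state space and a compact control space, the viscosity inequalities also hold for tangent controls. These results have limitations. When the constraint binds, the value function can be discontinuous, and, like [1], we do not address uniqueness. A comparison principle for that case would be a natural next step toward justifying numerical solutions of the HJB-PDE.
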